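# Kohn–Vogelius versus least squares with noisy partial measurements: a harmonic measure approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Kohn–Vogelius functional resists sensor noise better than least squares when the shape and the wavenumber of an obstacle are recovered from data on part of the boundary. For independent noise and finitely many shape parameters, the answer is no. In dimensions two and three, and for every sensor layout, the mean square error of the Kohn–Vogelius minimizer is comparable to $\sigma^2\sum_i\omega_i^2$, where $\sigma$ is the noise level and $\omega_i$ is the harmonic measure of the $i$-th sensor. With $n$ evenly spaced sensors this is $\sigma^2\log n/n$, against $\sigma^2/n$ for least squares. We also find the noise threshold at which the mean–variance version of the functional stops locating the obstacle. Any positive weight on the variance lowers this threshold by a power of $n$. Both losses come from the rim of the measurement set, and a taper removes them.

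## 1. Introduction

### 1.1 Motivations

An obstacle can be reconstructed from boundary data by minimizing a misfit. The least squares misfit compares computed and measured traces. The functional of Kohn and Vogelius [13] compares, in energy, two fields that each use one of the two boundary data.

Bonnafont, Caubet, Grima and Tridon [3] use the second functional to recover both the shape and the wavenumber of an absorbing obstacle. Their sensors cover four intervals on the sides of a square. They describe the noise by a Karhunen–Loève expansion with equal amplitudes, and minimize a convex combination of the mean and the variance of the functional. From their experiments they conclude that Kohn–Vogelius is more robust than least squares, referring to [2] for the Laplacian, and that the variance has a regularizing effect. The mean–variance formulation goes back to Dambrine, Harbrecht and Puig [5]; see also [6].

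These works derive gradients and test them numerically. To our knowledge, the statistical error of the minimizers has not been determined. We determine it here, as a function of the number and position of the sensors. With partial data, one of the two Kohn–Vogelius fields solves a mixed problem, whose flux blows up at the rim of the measurement set like the inverse square root of the distance [9]. This flux is the weight given to the noise, and it just fails to be square integrable. The main difficulty is the lower bound. The coefficients are complex, so there is no maximum principle, and cancellations must be excluded for all layouts at once.

The rate for least squares is classical [11], and we include it for comparison. It is known in time series that a mismatched quadratic weight can destroy efficiency [1, 14]. Removing a divergent, parameter-independent term from a misfit is a standard treatment of white noise [12]. Our barriers are of the kind used for thin free boundaries [7].

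Section 2 states the main results. Section 3 compares the functionals and gives two remedies. Section 4 contains the proofs.

### 1.2 Notations and setting of the inverse problem

**Notations.** Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain, and let $\Gamma\subset\partial D$ be nonempty and relatively open. We assume that $\partial D$ is smooth near $\overline\Gamma$, and that $\overline\Gamma$ is a smooth manifold with interior $\Gamma$ and boundary $\Sigma$, called the *rim*. The aperture is *partial* if $\Sigma\ne\emptyset$ and *full* otherwise. The square of [3] has partial aperture. We put $s(x)=\min(1,\operatorname{dist}(x,\Sigma))$, with $s=1$ if $\Sigma=\emptyset$.

Fix $x_0\in D$. The obstacles are the sets
$$\mathcal O=\{x_0+r\hat x:\ |\hat x|=1,\ 0\le r<R(\hat x)\}\Subset D,$$
where $R>0$ is a real combination of spherical harmonics of degree at most $N$. The wavenumber $k$ equals $k_1$ in $\mathcal O$ and a known constant $k_2$ outside. Both have positive real and imaginary parts. The unknown is $\theta=(R,k_1)$, with $|\theta|^2=\|R\|_{L^2}^2+|k_1|^2$. It ranges over a closed ball $\Theta$ of such parameters.

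We write $A\asymp B$ if $cB\le A\le CB$. Constants may depend on the geometry, $k_2$, $N$, $\Theta$, the illumination and the true parameter. They never depend on the noise level or on the number of sensors.

**Setting of the inverse problem.** Given $h\in H^{-1/2}(\partial D)$, let $u_R$ and $u_D$ solve $\Delta u+k^2u=0$ in $H^1(D)$, with
$$\partial_{\rm n}u_R-ik_2u_R=h\ \text{ on }\partial D,$$
$$\partial_{\rm n}u_D-ik_2u_D=h\ \text{ on }\partial D\setminus\overline\Gamma,\qquad u_D=u_{\rm obs}\ \text{ on }\Gamma .$$
Put $F(\theta)=u_R|_\Gamma$. The Kohn–Vogelius, least squares and robust functionals of [3] are
$$\mathcal K=\tfrac12\int_D|\nabla(u_D-u_R)|^2,\qquad \mathcal J=\tfrac12\int_\Gamma|u_R-u_{\rm obs}|^2,\qquad \mathcal R_\alpha=(1-\alpha)\,\mathbb E\mathcal K+\alpha\operatorname{Var}\mathcal K .$$

A *layout* is a partition of unity $\varphi_1,\dots,\varphi_n$ on $\Gamma$ by nonnegative Lipschitz functions. One may think of the hat functions interpolating between $n$ sensors. If $\theta^*$ is the true parameter, the data are
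$$u_{\rm obs}=F(\theta^*)+\xi,\qquad \xi=\sigma\sum_{i=1}^nY_i\varphi_i ,\tag{1.1}$$
where the real and imaginary parts of the $Y_i$ are independent standard Gaussians. This is the noise model of [3] with modes $\sigma\varphi_j$ and $i\sigma\varphi_j$, and with $h$ exact.

A sequence of layouts is *uniform* if, with $\delta=n^{-1/(d-1)}$,
$$\operatorname{diam}\operatorname{supp}\varphi_i\le C\delta,\qquad \int_\Gamma\varphi_i=(1+O(\delta))\frac{|\Gamma|}n,\qquad \sum_i|\varphi_i(x)-\varphi_i(y)|\le C\frac{|x-y|}\delta .\tag{1.2}$$
For $d=2$, cut each arc into equal intervals, interpolate linearly between their midpoints, and extend by constants at the ends. For $d=3$, cut each component into cells of equal area and diameter $O(\delta)$ [8]. Then smooth their indicators with the kernel $\sum_j\chi_j(x)\chi_j(y)/\int\chi_j$, where $(\chi_j)$ is a smooth partition of unity at scale $\delta$. For uniform layouts, (1.1) discretizes a white noise of intensity proportional to
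$$\tau=\sigma/\sqrt n .$$

## 2. Main results

We call an interior point $\theta^*$ of $\Theta$ *identifiable* if $F'(\theta^*)$ is injective and $F(\theta)\ne F(\theta^*)$ for all other $\theta\in\Theta$. Locally, this is the typical situation.

**Proposition 2.1.** *Suppose $k_1^*\neq k_2$. For $h$ in an open dense subset of $H^{-1/2}(\partial D)$ and for every $N\ge\deg R^*$, the parameter $\theta^*$ is identifiable in all sufficiently small balls centred at $\theta^*$.*

### 2.1 Case of one noisy measurement

Let $H\varphi$ be the harmonic function equal to $\varphi$ on $\Gamma$, with zero normal derivative on the rest of $\partial D$. The formula
$$\omega(\varphi)=(H\varphi)(x_0)$$
defines a probability measure on $\Gamma$, the harmonic measure of the mixed problem. We put $\omega_i=\omega(\varphi_i)$. Let $\hat\theta_{\mathcal K}$ and $\hat\theta_{\mathcal J}$ be any measurable global minimizers of $\mathcal K$ and $\mathcal J$ on $\Theta$.

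**Theorem 2.2 (Mean square error).** *Fix $h\ne0$ and $\theta^*$ with $k_1^*\ne k_2$. There is $N_0$ with the following property. If $N\ge N_0$ and $\theta^*$ is identifiable in $\Theta$, then*
$$\mathbb E|\hat\theta_{\mathcal K}-\theta^*|^2\asymp\sigma^2\sum_i\omega_i^2,\qquad \mathbb E|\hat\theta_{\mathcal J}-\theta^*|^2\asymp\sigma^2\sum_i\Big(\int_\Gamma\varphi_i\Big)^2$$
*whenever $\sigma^2\sum_i\omega_i^2\le1$. The constants are independent of the layout. The upper bounds do not require $N\ge N_0$.*

**Corollary 2.3.** *Under these assumptions, for uniform layouts and a partial aperture,*
$$\mathbb E|\hat\theta_{\mathcal K}-\theta^*|^2\asymp\sigma^2\,\frac{\log n}n,\qquad \mathbb E|\hat\theta_{\mathcal J}-\theta^*|^2\asymp\frac{\sigma^2}n .$$
*For a full aperture, both errors are comparable to $\sigma^2/n$.*

Thus one fixed gap in the aperture, however small, makes the efficiency of Kohn–Vogelius relative to least squares tend to zero.

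### 2.2 Case of the robust functional

We now take uniform layouts, let $n\to\infty$, and allow $\tau$ to depend on $n$. A functional is *consistent* if its minimizers converge in probability to $\theta^*$ whenever $\theta^*$ is identifiable. It is *blind* if
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\int_\Theta\mathbb P\big(\text{some minimizer lies within }\eta\text{ of }\theta^*\big)\,d\theta^*=0 .$$

**Theorem 2.4 (Noise thresholds).** *Let $N$ and $h$ be arbitrary, and suppose that the aperture is partial.*

1. *The functionals $\mathcal K$ and $\mathcal R_0$ are consistent if $\tau^2\log n\to0$, and blind if $\tau^2\log n\to\infty$.*
2. *For fixed $0<\alpha<1$, the functional $\mathcal R_\alpha$ is consistent if $\tau^4/\delta\to0$, and blind if $\tau^4/\delta\to\infty$.*

*For a full aperture, all these functionals are consistent as soon as $\tau\to0$. The same holds for $\mathcal J$ with any aperture.*

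**Remark 2.5.** Here $\operatorname{Var}\mathcal K$ is the actual variance, computed in (4.12) below. The expression printed in [3, Proposition 2.9] differs from it, since that expression need not vanish in the absence of noise. Theorem 2.4 does not concern the printed expression.

## 3. Comparison and remedies

For a partial aperture and uniform layouts, consistency holds in the following ranges.

| Functional | Noise intensity |
|---|---|
| Least squares | $\tau\ll1$ |
| Kohn–Vogelius, or its mean | $\tau\ll(\log n)^{-1/2}$ |
| Mean and variance, $0<\alpha<1$ | $\tau\ll n^{-1/4}$ if $d=2$, $\ \tau\ll n^{-1/8}$ if $d=3$ |

The last two rows are sharp. At any fixed intensity $\tau>0$, however small, refining the layout makes these functionals blind. For $\tau=n^{-1/10}$, minimizing the mean recovers the obstacle, while adding any fixed multiple of the variance does not. These statements concern global minimizers at fixed $N$. They say nothing about the speed of descent algorithms, which is also compared in [3].

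**Proposition 3.1 (Remedies).** *Let $\theta^*$ be identifiable and let $\sigma^2\le n$.*

1. *If $\max_i\omega_i\le C/n$, then $\mathbb E|\hat\theta_{\mathcal K}-\theta^*|^2\le C\sigma^2/n$. For $d=2$, this holds for linear interpolation at Chebyshev points, with comparably many points on each arc.*
2. *Let $0\le\beta\in C_c^\infty(\Gamma)$ be nonzero, and replace the Dirichlet condition by $u_D=\beta u_{\rm obs}+(1-\beta)u_R$. For uniform layouts, the minimizers of the new $\mathcal K$ have mean square error at most $C\tau^2$. Those of the new $\mathcal R_\alpha$, for fixed $\alpha<1$, lie within $C\tau^2$ of $\theta^*$.*

## 4. Proofs

### 4.1 Reminder on mixed problems

Let $\mu$ be Lebesgue measure on $D$ plus surface measure on $\partial D$. Let $Q_\theta$ equal $k^2$ in $D$ and $ik_2$ on $\partial D$, and put
$$a_\theta(u,v)=\int_D\nabla u\cdot\nabla v-\int Q_\theta uv\,d\mu,\qquad V_0=\{v\in H^1(D):v|_\Gamma=0\}.$$
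The index $\circ$ in place of $\theta$ refers to the empty medium $k\equiv k_2$. Since $\operatorname{Im}Q_\theta\ge c>0$, we have $|a_\theta(u,\bar u)|\ge c\|u\|_{H^1}^2$.

Let $G^R_\theta$ and $G^D_\theta$ be the solution operators of $a_\theta$ on $H^1(D)$ and on $V_0$. Let $G_0$ be that of $\int\nabla u\cdot\nabla v$ on $V_0$. A function $f$ is identified with the functional $v\mapsto\int fv\,d\mu$. All three operators are symmetric for this bilinear pairing.

We use the following case of the Hölder regularity theorem of [10]: the solution operators of $-\Delta+1$ on $H^1(D)$ and on $V_0$ are bounded from $(W^{1,4/3}(D))'$ to $C(\overline D)$. Recall that $H^1(D)\subset L^3(\mu)$, and that $W^{1,4/3}(D)\subset L^{3/2}(\mu)$ compactly. Moving the zero-order terms to the right-hand side gives the same bound for each of our three operators $G$. By duality,
$$\|Gf\|_{C(\overline D)}\le C\|f\|_{L^\infty(\mu)},\quad \|Gf\|_{W^{1,4/3}}\le C\|f\|_{L^1(\mu)},\quad \|Gf\|_{H^1}\le C\|f\|_{L^{3/2}(\mu)}.\tag{4.1}$$

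For $\xi\in H^{1/2}(\Gamma)$, let $E_\theta\xi$ be the function equal to $\xi$ on $\Gamma$ such that $a_\theta(E_\theta\xi,v)=0$ for all $v\in V_0$. Then
$$E_\theta\xi=H\xi+G_\theta^D(Q_\theta H\xi),\qquad H\xi=E_\theta\xi-G_0(Q_\theta E_\theta\xi).\tag{4.2}$$
Put $B_\theta(\xi,\xi')=\int_D\nabla E_\theta\xi\cdot\nabla\overline{E_\theta\xi'}$. Testing the equation with a fixed bump supported away from the obstacles bounds an average of $E_\theta\xi$ by its gradient. Poincaré's inequality then gives, uniformly in $\theta$,
$$B_\theta(\xi,\xi)\asymp\|\xi\|^2_{H^{1/2}(\Gamma)}.\tag{4.3}$$

With $e=E_\theta\xi$, define the adjoint field
$$Z_\theta\xi=\bar e+G^R_\theta(Q_\theta\bar e)-G^D_\theta(\overline{Q_\theta}\,\bar e).$$
For $v\in V_0$ we have $\int\nabla\bar e\cdot\nabla v=\int\overline{Q_\theta}\bar ev\,d\mu$. It follows that $Z_\theta\xi$ solves $\Delta Z+k^2Z=0$ in $D$. Since $E_\theta(G_\theta^R\ell|_\Gamma)=G_\theta^R\ell-G_\theta^D\ell$, it also follows that
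$$B_\theta(G^R_\theta\ell|_\Gamma,\xi)=\ell(Z_\theta\xi)\qquad\text{for all }\ell\in H^1(D)'.\tag{4.4}$$

Fix open sets $K\Subset K'\Subset D$, where $K$ contains the closures of all the obstacles. Fix a real $\chi\in C_c^\infty(K')$ equal to $1$ near $\overline K$.

Near any given parameter, the obstacles are images of a fixed one under radial diffeomorphisms $\Phi_\theta$ that are affine in $R$ and equal to the identity outside $K$. The coefficients of the pulled-back form are real analytic in $\theta$ with values in $L^\infty$. Hence, on functionals $\ell$ supported outside $\overline K$, the operators $\ell\mapsto(G_\theta^{R,D}\ell)\circ\Phi_\theta\in H^1(D)$ are real analytic in $\theta$.

Subtracting the equations for two parameters gives the usual formula
$$F'(\theta)\dot\theta=G^R_\theta\ell_{\dot\theta}|_\Gamma,\qquad \ell_{\dot\theta}(v)=(k_1^2-k_2^2)\int_{\partial\mathcal O}u_Rv\,V\,dS+2k_1\dot k_1\int_{\mathcal O}u_Rv .\tag{4.5}$$
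Here $V$ is the normal velocity, so that $V\,dS=\dot R\,R^{d-1}d\hat x$.

Finally, we shall use the following fact.

**(U)** *A nonzero solution of $\Delta y+k^2y=0$ in $D$ vanishes at most on a nowhere dense subset of $\partial\mathcal O$.*

Indeed, solutions of a transmission problem with piecewise constant coefficients are analytic up to an analytic interface [4]. So $y$ would otherwise vanish on all of the connected surface $\partial\mathcal O$. It would then vanish in $\mathcal O$, because $k_1^2\notin\mathbb R$, and in $D$ by unique continuation.

### 4.2 Proof of the identifiability

*Proof of Proposition 2.1.* It suffices to show that $F'(\theta^*)$ is injective. For $f\in L^2(\partial\mathcal O)$, solve
$$(\Delta+k_1^2)u_f=0,\quad u_f|_{\partial\mathcal O}=f,\qquad -(\Delta+k_1^2)w_f=u_f,\quad w_f\in H_0^1(\mathcal O),$$
and put $\mathcal Nf=\partial_{\rm n}w_f$. The operator $\mathcal N$ is compact on $L^2(\partial\mathcal O)$. It is nonzero, since Green's formula gives $\int_{\partial\mathcal O}e^{-ik_1x_1}\mathcal N(e^{ik_1x_1})=-|\mathcal O|$.

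Suppose $F'(\theta^*)\dot\theta=0$. Then $G^R\ell_{\dot\theta}$ has zero Cauchy data on $\Gamma$, so it vanishes outside $\mathcal O$. With $f=u_R|_{\partial\mathcal O}$, this gives
$$2k_1\dot k_1\,\mathcal Nf=(k_1^2-k_2^2)fV.$$
If $\dot k_1=0$ and $h\neq0$, then $V=0$ by (U). If $\dot k_1\neq0$, then $\bar f\mathcal Nf$ takes its values in a real line through $0$. This last condition is equivalent to the vanishing of all the continuous real polynomials
$$p_{A,A'}(f)=\operatorname{Im}\Big(\int_A\bar f\mathcal Nf\ \overline{\int_{A'}\bar f\mathcal Nf}\Big),\qquad A,A'\subset\partial\mathcal O\text{ measurable}.$$

Suppose they all vanished identically. Take any $f$, and unimodular functions $v_j$ such that $v_j$ and $v_j^2$ tend weakly to zero. For $f_j=f+v_j$ there would be unimodular constants $\gamma_j$ with $\gamma_j\bar f_j\mathcal Nf_j=\bar\gamma_jf_j\overline{\mathcal Nf_j}$. Multiplying by $v_j$ and passing to a weak limit gives $\mathcal Nf=0$, a contradiction.

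The map $h\mapsto u_R|_{\partial\mathcal O}$ has dense range in $L^2(\partial\mathcal O)$. Indeed, if $g$ annihilates the range, then $G^R(g\,dS)$ has zero Cauchy data on $\partial D$. It vanishes outside $\mathcal O$, then inside, and so $g=0$. Hence some $p_{A,A'}(u_R|_{\partial\mathcal O})$ is a nonzero continuous polynomial in $h$. The set where it does not vanish is open and dense. ∎

### 4.3 Behaviour near the rim

For a function $\psi$ on $\Gamma$, possibly Hilbert-valued, let $\|\psi\|_*$ be the least $A$ such that
$$|\psi(x)|\le A\,s(x)^{-1/2},\qquad |\psi(x)-\psi(y)|\le A\,|x-y|^{3/4}\min(s(x),s(y))^{-5/4}.$$

**Lemma 4.1.** *Let $f\in L^\infty(\mu)$ vanish on $\Gamma$. On Lipschitz functions $\xi$, each of $\int fH\xi\,d\mu$ and $\int fE_\theta\xi\,d\mu$ has the form $\int_\Gamma\psi\xi$ with $\|\psi\|_*\le C\|f\|_\infty$. Moreover,*
$$d\omega\asymp s^{-1/2}dS,\qquad \|H\xi\|_{L^1(\mu)}+\|E_\theta\xi\|_{L^1(\mu)}+\|Z_\theta\xi\|_{L^1(\mu)}\le C\omega(|\xi|).\tag{4.6}$$

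*Proof.* Near $\Sigma$, let $t$ be the distance to $\partial D$. Let $p$ be the signed geodesic distance from the nearest boundary point to $\Sigma$, negative on $\Gamma$. Put
$$r=|p+it|,\qquad U=\operatorname{Re}\sqrt{p+it}=\sqrt{(r+p)/2}.$$
We have $|\nabla t|=1$, $\nabla p\cdot\nabla t=0$ and $|\nabla p|=1+O(t)$. Therefore $\Delta U=O(r^{-1/2})$ and $\Delta U^2=1/(2r)+O(1)$. Also $t\le2r^{1/2}U$. In a small tube $\{r<r_0\}$, the $H^1$ functions
$$U^+=U-U^2-t,\qquad U^-=U+U^2$$
are thus comparable to $U$, vanish on $\Gamma$, and satisfy $-\Delta U^+\ge1$ and $-\Delta U^-\le0$. On $\partial D\setminus\overline\Gamma$ they satisfy $\partial_{\rm n}U^+=1$ and $\partial_{\rm n}U^-=0$.

We may assume that $f$ is real and $\|f\|_\infty=1$. The function $v=G_0f$ is bounded by (4.1), and it is $C^1$ up to $\Gamma$ away from $\Sigma$. Hence $|v|\le CU^+$ on $\{r=r_0\}$. The weak maximum principle extends this bound to the tube.

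For $x\in\Gamma$ we therefore have $|v|\le Cs(x)^{1/2}$ on $D\cap B(x,cs(x))$. The rescaled $C^{1,3/4}$ estimate for the Dirichlet problem gives $\|\partial_{\rm n}v\|_*\le C$.

For any Lipschitz extension $\tilde\xi$ of $\xi$,
$$\int fH\xi\,d\mu=\int f\tilde\xi\,d\mu-\int_D\nabla v\cdot\nabla\tilde\xi=-\int_\Gamma\xi\,\partial_{\rm n}v .$$
The last equality is Green's formula if $\tilde\xi$ vanishes near $\Sigma$. The general case follows by logarithmic cutoffs, since $\Sigma$ has codimension two. For $E_\theta$, use (4.2) in the form
$$\int fE_\theta\xi\,d\mu=\int(f+Q_\theta G^D_\theta f)H\xi\,d\mu .$$

Now let $f_0\ge0$ be a radial mollifier at $x_0$, and let $v_0=G_0f_0$. Then $d\omega=-\partial_{\rm n}v_0\,dS$. By the strong maximum principle and Hopf's lemma, $-\partial_{\rm n}v_0>0$ on $\Gamma$, and $v_0\ge cU^-$ on $\{r=r_0\}$. Comparison in the tube gives $-\partial_{\rm n}v_0\ge cs^{-1/2}$. The $L^1$ bounds follow by duality and from (4.1). If $\Sigma=\emptyset$, the same proof applies without barriers. ∎

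### 4.4 Expansion of the functional

Put
$$m_\theta=F(\theta^*)-F(\theta),\qquad L_\theta(\xi)=B_\theta(\xi,m_\theta),\qquad P_\theta=B_\theta-B_\circ .$$
Since $u_D-u_R=E_\theta(m_\theta+\xi)$,
$$\mathcal K(\theta)=\mathcal K_0(\theta)+\operatorname{Re}L_\theta(\xi)+\tfrac12P_\theta(\xi,\xi)+\tfrac12B_\circ(\xi,\xi),\tag{4.7}$$
where $\mathcal K_0=\frac12B_\theta(m_\theta,m_\theta)$. The last term is large for rough noise, but it does not depend on $\theta$. The other noise terms are controlled by harmonic measure.

**Lemma 4.2.** *There are a Hilbert space $\mathcal H$, a bounded linear map $T:H^{1/2}(\Gamma)\to\mathcal H$, and bounded self-adjoint operators $M_\theta$, real analytic near $\Theta$, such that*
$$P_\theta(\xi,\xi')=\langle M_\theta T\xi,T\xi'\rangle .$$
*For Lipschitz $\xi$, we have $T\xi=\int_\Gamma\xi\Psi$ with $\|\Psi\|_*<\infty$, and*
$$\|T\xi\|\le C\omega(|\xi|),\qquad |\partial_\theta^\gamma L_\theta(\xi)|\le C_\gamma\,\omega(|\xi|)$$
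*for every multi-index $\gamma$, uniformly in $\theta,\theta^*\in\Theta$.*

*Proof.* Let $e=E_\circ\xi$, and define $z$ by $\bar z=G^D_\circ(\overline{Q_\circ e})$. Take $\mathcal H=H^1(K')^2$ and $T\xi=(e,z)|_{K'}$. Put
$$v=E_\theta\xi-(1-\chi)e=-G_\theta^D([\Delta,\chi]e),\qquad w=E_\theta\xi-e=v-\chi e .$$
Both depend only on $e|_{K'}$. Since $a_\circ(w,(1-\chi)\bar z)=0$,
$$\int_D\nabla((1-\chi)w)\cdot\nabla\bar e=a_\circ(\bar z,(1-\chi)w)=\int_D\nabla\chi\cdot(\bar z\nabla w-w\nabla\bar z).$$
Consequently,
$$P_\theta(\xi,\xi)=\int_K\big(|\nabla v|^2-|\nabla e|^2\big)+\int_{D\setminus K}\Big(|\nabla w|^2+2\operatorname{Re}\big[\nabla(\chi w)\cdot\nabla\bar e+\nabla\chi\cdot(\bar z\nabla w-w\nabla\bar z)\big]\Big).$$
This is a bounded Hermitian form in $(e,z)\in\mathcal H$. Changing variables by $\Phi_\theta$ in $\int_K|\nabla v|^2$ shows that it is analytic in $\theta$. It defines $M_\theta$.

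In $D$ we have $(\Delta+k_2^2)e=0$ and $(\Delta+\bar k_2^2)z=-k_2^2e$. Interior estimates give $\|T\xi\|\le C\|(e,z)\|_{L^1(D)}$. By Hahn–Banach, each $\lambda\in\mathcal H'$ therefore satisfies
$$\lambda(T\xi)=\int_D(f_1e+f_2z)=\int\big(f_1+Q_\circ\overline{G^D_\circ\bar f_2}\big)e\,d\mu$$
for some $f_1,f_2\in L^\infty(D)$ of norm at most $C\|\lambda\|$, extended by zero to $\partial D$. By Lemma 4.1, $\lambda\circ T$ has a density $\psi_\lambda$ with $\|\psi_\lambda\|_*\le C\|\lambda\|$. This density is unique, hence linear in $\lambda$. Define $\Psi$ by $\lambda(\Psi(x))=\psi_\lambda(x)$.

Finally, $m_\theta=G^R_\circ f_\theta|_\Gamma$, where $f_\theta=[\Delta,\chi](u_R(\theta^*)-u_R(\theta))$. By interior estimates, $f_\theta$ is analytic in $(\theta,\theta^*)$ with values in $L^\infty(D)$. By (4.4),
$$L_\theta(\xi)=\langle M_\theta T\xi,Tm_\theta\rangle+\overline{\int_Df_\theta\,Z_\circ\xi}.$$
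Now apply (4.6). ∎

### 4.5 Absence of cancellation

The next lemma is the source of all our lower bounds.

**Lemma 4.3.** *Fix $\theta$, and let $\varphi_j\ge0$ be any Lipschitz functions with $\omega(\varphi_j)=1$. Along a subsequence, $E_\theta\varphi_j$ and $Z_\theta\varphi_j$ converge locally uniformly in $D$ to nonzero solutions of $\Delta y+k^2y=0$.*

*Proof.* We drop the index $\theta$, and write $\kappa_j=H\varphi_j\ge0$, $e_j=E\varphi_j$ and $Z_j=Z\varphi_j$. These sequences are bounded in $L^1(\mu)$ by (4.6), so interior estimates give the convergence. By (4.1) and (4.2), $e_j-\kappa_j$ and $Z_j-\kappa_j$ are bounded in $W^{1,4/3}(D)$.

Write $y_j\rightharpoonup y$ if $\int y_jg\,d\mu\to\int yg\,d\mu$ for every bounded $g$ whose restrictions to $D\setminus K$ and to $\partial D$ are uniformly continuous. These test functions form an algebra containing $Q$, $\overline Q$ and $C(\overline D)$.

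*Step 1. Let $y_j$ be $e_j$ or $Z_j$. If $y_j\to0$ locally in $D$, then $y_j\rightharpoonup0$.*

Local boundedness and Caccioppoli's inequality for the Neumann problem bound $\kappa_j$ in $H^1$ near each point of $\overline D\setminus\overline\Gamma$. So $y_j$ is bounded in $W^{1,4/3}$ there. By compactness, it tends to zero in $L^1(\mu)$ there.

Let $\nu_1$ and $\nu_2$ be weak-* limits of the measures $y_j\,dx$ and $y_j\,dS$ along a subsequence. They are carried by $\overline\Gamma$. For smooth $\phi$ supported near $\overline\Gamma$ and vanishing on $\partial D$, Green's formula gives
$$\int(\Delta+k_2^2)\phi\,d\nu_1=\int\partial_{\rm n}\phi\,d\nu_2 .$$
Let $t$ be the distance to $\partial D$, and let $g$ be any smooth function supported near $\overline\Gamma$. The choice $\phi=t^2g$ gives $\nu_1=0$. The choice $\phi=tg$ then gives $\nu_2=0$.

*Step 2. The limit of $e_j$ is nonzero.*

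With the mollifier $f_0$ of Lemma 4.1, formula (4.2) gives
$$1=\int f_0\kappa_j\,d\mu=\int e_j\,(f_0-QG_0f_0)\,d\mu .$$
So $e_j\rightharpoonup0$ is impossible, and Step 1 applies.

*Step 3. The limit of $Z_j$ is nonzero.*

Otherwise $Z_j\rightharpoonup0$ by Step 1. By (4.1) we may assume that $G^R(Q\bar e_j)\to\eta$ and $G^D(\overline Q\bar e_j)\to\rho$ in $L^{3/2}(\mu)$. Then $\bar e_j\rightharpoonup b:=\rho-\eta$.

Test these convergences against bounded functions, and use the symmetry of $G^R$ and $G^D$ together with the first bound in (4.1). We obtain
$$\eta=G^R(Qb),\qquad\rho=G^D(\overline Qb).$$
The last bound in (4.1) now gives $b\in H^1(D)$ and $\rho\in V_0$.

For $v\in V_0$ we have $a(b,v)=\int(\overline Q-Q)bv\,d\mu$. After conjugation, this says that $a(\bar b,\cdot)$ vanishes on $V_0$. For every $v\in H^1(D)$ we also have
$$a(\rho,v)=a(b,v)+a(\eta,v)=\int_D\nabla b\cdot\nabla v .$$
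Taking $v=\bar b$ gives $\nabla b=0$. Since $(\Delta+k^2)\bar b=0$, we get $b=0$. Thus $e_j\rightharpoonup0$, which Step 2 excludes. ∎

**Lemma 4.4.** *Let $h\ne0$ and $k_1^*\ne k_2$. There are $N_0$ and $c>0$ such that, for $N\ge N_0$ and every Lipschitz $\varphi\ge0$, we have at $\theta=\theta^*$*
$$|\nabla_\theta L_\theta(\varphi)|\ge c\,\omega(\varphi),\qquad\Big|\nabla_\theta\int_\Gamma\varphi\,\overline{m_\theta}\Big|\ge c\int_\Gamma\varphi .$$

*Proof.* By (4.4) and (4.5), the derivative of $\overline{L_\theta(\varphi)}$ at $\theta^*$ in the direction $\dot\theta$ is $-\ell_{\dot\theta}(Z_{\theta^*}\varphi)$. Suppose the first bound fails for every $N_0$ and $c$. Then there are $\varphi_j\ge0$ with $\omega(\varphi_j)=1$ such that $\ell_{(\dot R,0)}(Z_{\theta^*}\varphi_j)\to0$ for every spherical harmonic $\dot R$. The nonzero limit $Z$ given by Lemma 4.3 satisfies $u_RZ=0$ on $\partial\mathcal O$. This contradicts (U).

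The second bound is proved in the same way, with $y_j=G^R(\varphi_j1_\Gamma)$ in place of $Z_{\theta^*}\varphi_j$, and $\int_\Gamma\varphi_j=1$. By (4.1), a subsequence of $y_j$ converges in $L^{3/2}(\mu)$. Its limit is nonzero because $-\int Qy_j\,d\mu=a(y_j,1)=1$. ∎

### 4.6 Proofs concerning one noisy measurement

*Proof of Theorem 2.2.* Put $\varepsilon^2=\sigma^2\sum_i\omega_i^2$. Identifiability, compactness and (4.3) give
$$\mathcal K_0(\theta)\ge c|\theta-\theta^*|^2\quad\text{on }\Theta.\tag{4.8}$$
Let $X_1$ be the $C^2(\Theta)$ norm of $\theta\mapsto L_\theta(\xi)$, and let $X_2=\|T\xi\|^2$. For every complex-linear, Hilbert-valued map $\ell$,
$$\mathbb E\|\ell(\xi)\|^2=2\sigma^2\sum_i\|\ell(\varphi_i)\|^2 .$$
Lemma 4.2, Sobolev embedding in the variable $\theta$, and the Gaussian fourth moment bound therefore give
$$\mathbb EX_1^2\le C\varepsilon^2,\qquad\mathbb EX_2^2\le C\varepsilon^4.\tag{4.9}$$

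Write $\hat\theta=\hat\theta_{\mathcal K}$. The inequality $\mathcal K(\hat\theta)\le\mathcal K(\theta^*)$, with (4.7) and (4.8), gives $c|\hat\theta-\theta^*|^2\le C(X_1+X_2)|\hat\theta-\theta^*|$. Hence, for every $\varepsilon$,
$$\mathbb E|\hat\theta-\theta^*|^2\le C(\varepsilon^2+\varepsilon^4).\tag{4.10}$$

For the lower bound, note that either $\nabla\mathcal K(\hat\theta)=0$, or $\hat\theta\in\partial\Theta$ and $|\hat\theta-\theta^*|\ge c$. In both cases,
$$|\nabla\mathcal K(\theta^*)|\le C(1+X_1+X_2)\,|\hat\theta-\theta^*| .$$
For $\varepsilon\le1$, Cauchy–Schwarz gives $\mathbb E|\nabla\mathcal K(\theta^*)|\le C(\mathbb E|\hat\theta-\theta^*|^2)^{1/2}$.

The part of $\nabla\mathcal K(\theta^*)$ that is odd in $\xi$ is the Gaussian vector $S=\operatorname{Re}\nabla_\theta L_\theta(\xi)|_{\theta^*}$. Since $\xi$ and $-\xi$ have the same law, Lemma 4.4 yields
$$\mathbb E|\nabla\mathcal K(\theta^*)|\ge\mathbb E|S|\ge c\,\sigma\Big(\sum_i\big|\nabla_\theta L_\theta(\varphi_i)|_{\theta^*}\big|^2\Big)^{1/2}\ge c\,\varepsilon .$$

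For least squares, $\mathcal J=\frac12\|m_\theta\|_{L^2(\Gamma)}^2+\operatorname{Re}\int_\Gamma\xi\overline{m_\theta}$ up to a term independent of $\theta$. The function $m_\theta=G_\circ^Rf_\theta|_\Gamma$ is analytic in $\theta$ with values in $C(\overline\Gamma)$. The same argument applies, with $\int_\Gamma\varphi_i$ in place of $\omega_i$ and with $X_2=0$. The smallness condition holds up to a constant because $\int_\Gamma\varphi_i\le C\omega_i$. ∎

*Proof of Corollary 2.3.* Put $\hat s=s+\delta$. By (1.2) and (4.6),
$$\omega_i\asymp n^{-1}\hat s(x)^{-1/2}\qquad\text{for }x\in\operatorname{supp}\varphi_i.\tag{4.11}$$
Near the rim, the upper bound uses $\varphi_i\le1$ and the integrability of $s^{-1/2}$. Hence $\sum_i\omega_i^2\asymp n^{-1}\int_\Gamma\hat s^{-1}$. This integral is comparable to $\log n$ if $\Sigma\ne\emptyset$, and to $1$ otherwise. ∎

### 4.7 Proofs concerning the robust functional

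Let $\mathbf B$ and $\mathbf P_\theta$ be the Hermitian matrices with entries $B_\circ(\varphi_i,\varphi_j)$ and $P_\theta(\varphi_i,\varphi_j)$. The linear and quadratic parts of (4.7) are uncorrelated. Diagonalizing the quadratic part gives
$$\mathbb E\mathcal K=\mathcal K_0+\sigma^2\operatorname{Tr}(\mathbf B+\mathbf P_\theta),\qquad \operatorname{Var}\mathcal K=\sigma^2\sum_i|L_\theta(\varphi_i)|^2+\sigma^4\operatorname{Tr}\big((\mathbf B+\mathbf P_\theta)^2\big).\tag{4.12}$$
The decisive term is the cross term $\operatorname{Tr}(\mathbf B\mathbf P_\theta)$.

Extend $M_\theta$ holomorphically and boundedly to a connected complex neighbourhood $\mathcal U$ of $\Theta$. Let $\theta_0$ be the centre of $\Theta$, and let $\Delta_{k_1}$ be the Laplacian in $(\operatorname{Re}k_1,\operatorname{Im}k_1)$. The field $E_\theta\xi$ is holomorphic in $k_1$. Hence, at $\theta_0$,
$$\Delta_{k_1}P_\theta(\xi,\xi')=4\langle T'\xi,T'\xi'\rangle_{L^2(D)},\qquad T'\xi=\nabla G^D_{\theta_0}(2k_11_{\mathcal O}E_{\theta_0}\xi).\tag{4.13}$$
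Moreover,
$$\|T'\varphi\|\asymp\omega(\varphi)\qquad\text{for all Lipschitz }\varphi\ge0.\tag{4.14}$$
The upper bound follows from (4.6) and interior estimates. If the lower bound failed, Lemma 4.3 would give a nonzero solution $e$ with $G^D_{\theta_0}(1_{\mathcal O}e)=0$. Then $e$ would vanish in $\mathcal O$, contradicting (U).

**Lemma 4.5.** *For uniform layouts, a partial aperture and large $n$,*
$$\sup_{\mathcal U}|\operatorname{Tr}(\mathbf B\mathbf P_\theta)|\le\frac C{n^2\delta},\qquad \Delta_{k_1}\operatorname{Tr}(\mathbf B\mathbf P_\theta)\big|_{\theta_0}\ge\frac c{n^2\delta}.$$
*For a full aperture, the supremum is at most $Cn^{-2}$.*

*Proof.* Let $w_1,\dots,w_n$ be vectors in a Hilbert space. Expanding them in an orthonormal basis and using (4.3), we find
$$\sum_{i,j}B_\circ(\varphi_j,\varphi_i)\langle w_i,w_j\rangle\asymp\Big\|\sum_i\varphi_iw_i\Big\|^2_{H^{1/2}},$$
where
$$\|W\|^2_{H^{1/2}}=\int_\Gamma\|W\|^2+\iint_{\Gamma\times\Gamma}\frac{\|W(x)-W(y)\|^2}{|x-y|^d}.$$
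Put $W(x)=\sum_i\varphi_i(x)T\varphi_i$ and $W'(x)=\sum_i\varphi_i(x)T'\varphi_i$. By Lemma 4.2 and Cauchy–Schwarz, the supremum in the statement is at most $C\|W\|^2_{H^{1/2}}$. By (4.13), the Laplacian is at least $c\|W'\|_{H^{1/2}}^2$.

*Upper bound.* By (4.11), $\|W(x)\|\le Cn^{-1}\hat s(x)^{-1/2}$. We claim that
$$\|W(x)-W(y)\|\le Cn^{-1}|x-y|^{3/4}\hat s(x)^{-5/4}\qquad\text{if }|x-y|\le\hat s(x)/2 .$$
Fix a large constant $C_1$. If $s(x)\le C_1\delta$, the claim follows from (4.11) and the last condition in (1.2). Otherwise, for each $i$ whose support contains $x$ or $y$, the bound on $\|\Psi\|_*$ gives
$$\big\|T\varphi_i-|\Gamma|n^{-1}\Psi(x)\big\|\le Cn^{-1}(|x-y|+\delta)^{3/4}s(x)^{-5/4}.$$
The numbers $\varphi_i(x)-\varphi_i(y)$ have sum zero, and their absolute values have sum at most $C\min(1,|x-y|/\delta)$. This proves the claim.

By symmetry, we may restrict the double integral to $\hat s(x)\le\hat s(y)$. Integrating first in $y$ gives
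$$\|W\|^2_{H^{1/2}}\le Cn^{-2}\int_\Gamma\hat s^{-2}.$$
The last integral is $O(1/\delta)$, and it is $O(1)$ if $\Sigma=\emptyset$.

*Lower bound.* The vector $W'(x)$ is the image under $T'$ of the nonnegative function $\sum_i\varphi_i(x)\varphi_i$. So (4.14) and (4.11) give
$$\|W'(x)\|\asymp n^{-1}\hat s(x)^{-1/2}.$$
For a large fixed $A$, it follows that $\|W'(x)-W'(y)\|\ge cn^{-1}\delta^{-1/2}$ whenever $s(x)\le\delta$ and $s(y)\ge A\delta$. Those pairs that also satisfy $|x-y|\le3A\delta$ have measure at least $c\delta\cdot\delta^{d-1}$. They contribute at least $cn^{-2}\delta^{-1}$ to the double integral. ∎

*Proof of Theorem 2.4.* By the proof of Corollary 2.3, $\varepsilon^2\asymp\tau^2\log n$ for a partial aperture, and $\varepsilon^2\asymp\tau^2$ for a full one.

*Consistency.* For $\mathcal K$ and $\mathcal J$, use the upper bounds of Theorem 2.2. By Lemma 4.2, the entries of $\mathbf P_\theta$ and their derivatives are $O(\omega_i\omega_j)$. So (4.12) gives, up to a term independent of $\theta$,
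$$\mathcal R_\alpha=(1-\alpha)\mathcal K_0+2\alpha\sigma^4\operatorname{Tr}(\mathbf B\mathbf P_\theta)+O(\varepsilon^2+\varepsilon^4)\quad\text{in }C^1(\Theta).\tag{4.15}$$
By (4.8), Lemma 4.5 and Cauchy's estimates, every minimizer lies within
$$C(\varepsilon^2+\varepsilon^4+\alpha\tau^4/\delta)$$
of $\theta^*$. For a full aperture, $\tau^4/\delta$ is replaced by $\tau^4$. This proves all the consistency statements, because
$$\varepsilon^4\le C(\tau^4/\delta)\,\delta\log^2n=o(\tau^4/\delta).\tag{4.16}$$

*Blindness.* Let $\mathcal F_A$ be the set of holomorphic functions on $\mathcal U$ that are real on $\Theta$, are bounded by $A$, and satisfy $\Delta_{k_1}f(\theta_0)\ge1/A$. Then
$$v_A(\eta):=\sup_{f\in\mathcal F_A}\big|\{\theta\in\Theta:f(\theta)\le\min_\Theta f+\eta\}\big|\longrightarrow0\qquad\text{as }\eta\to0.\tag{4.17}$$
Otherwise Montel's theorem would give some $f\in\mathcal F_A$ that is minimal on a set of positive measure. By analyticity it would be constant, which the condition on $\Delta_{k_1}f$ forbids.

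Up to a term independent of $\theta$, write each functional as $\lambda_n(f_n+g_n)$, with the following choices.

| Functional | $\lambda_n$ | $\lambda_nf_n$ |
|---|---|---|
| $\mathcal K$ | $\varepsilon^2$ | $\frac12P_\theta(\xi,\xi)$ |
| $\mathcal R_0$ | $\varepsilon^2$ | $\sigma^2\operatorname{Tr}\mathbf P_\theta$ |
| $\mathcal R_\alpha$, $\alpha>0$ | $\tau^4/\delta$ | $2\alpha\sigma^4\operatorname{Tr}(\mathbf B\mathbf P_\theta)$ |

In each case $f_n$ does not depend on $\theta^*$. Suppose $\lambda_n\to\infty$. By (4.7), (4.9), (4.12), (4.15) and (4.16), we have $\mathbb E\sup_\Theta|g_n|\to0$, uniformly in $\theta^*$.

In the last two cases, $f_n\in\mathcal F_A$ for a fixed $A$ and all large $n$. For $\mathcal R_0$ this follows from Lemma 4.2, (4.13) and (4.14). For $\mathcal R_\alpha$ it is Lemma 4.5.

In the first case, $\mathbb E\sup_{\mathcal U}|f_n|\le C$ and $\Delta_{k_1}f_n(\theta_0)=2X$, where $X=\|T'\xi\|^2/\varepsilon^2$. The variable $X$ is a sum of independent exponential variables, and $\mathbb EX\ge c$ by (4.14). Thus
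$$\mathbb P(X\le1/A)\le e\,\mathbb Ee^{-AX}\le\frac e{1+cA}.$$
In all three cases, therefore, $\mathbb P(f_n\notin\mathcal F_A)\le C/A$ for large $n$.

Suppose that $f_n\in\mathcal F_A$, that $\sup_\Theta|g_n|\le\eta$, and that some minimizer lies within $\eta$ of $\theta^*$. Then $f_n(\theta^*)\le\min_\Theta f_n+(2+CA)\eta$. By Fubini's theorem, the upper limit in the definition of blindness is at most
$$C/A+v_A\big((2+CA)\eta\big).$$
Let $\eta\to0$, using (4.17), and then let $A\to\infty$. ∎

### 4.8 Proof of the remedies

*Proof of Proposition 3.1.* Part 1 follows from (4.10). For $d=2$, (4.6) shows that $\omega$ is comparable to the arcsine law on each arc. That law gives mass $O(1/n)$ to each Chebyshev interval.

In part 2, the new functional is (4.7) with $\beta m_\theta$ and $\beta\xi$ in place of $m_\theta$ and $\xi$. By unique continuation, $\beta m_\theta=0$ implies $m_\theta=0$, and $\beta F'(\theta^*)\dot\theta=0$ implies $F'(\theta^*)\dot\theta=0$. So (4.8) still holds.

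By boundary regularity, $\beta m_\theta$ has an extension $\tilde m\in C^2(\overline D)$ that is analytic in $\theta$ and vanishes near $\partial D\setminus\Gamma$. We have $E_\circ(\beta m_\theta)=\tilde m+v$, where $v=G^D_\circ((\Delta+k_2^2)\tilde m)$. For Lipschitz $\varphi$ and $e=E_\circ\varphi$, this gives
$$B_\circ(\varphi,\beta m_\theta)=\int_\Gamma\varphi\,\partial_{\rm n}\overline{\tilde m}-\int_De\,\Delta\overline{\tilde m}+\int Q_\circ e\,\bar v\,d\mu .$$
By (4.1) and (4.6), this expression and its derivatives in $\theta$ are $O(\omega(|\varphi|))$. So the bounds of Lemma 4.2 persist.

Since $\omega(\beta\varphi_i)\le C/n$, estimates (4.10) and (4.15) hold with $\varepsilon\le C\tau$. For (4.15), the matrices are now formed from the functions $\beta\varphi_i$. Their cross term is bounded by $C\|\beta W_\beta\|^2_{H^{1/2}}$, where
$$W_\beta=\sum_i\varphi_i\int_\Gamma\varphi_i\,\beta\Psi .$$
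The density $\beta\Psi$ is bounded and $3/4$-Hölder on $\Gamma$. The upper bound in Lemma 4.5 therefore applies with $s$ replaced by $1$, and gives $Cn^{-2}$. By (4.8), the robust minimizers lie within $C(\tau^2+\tau^4)\le C\tau^2$ of $\theta^*$. ∎
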